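# Minimax Structured Prediction for Every Kernel and Every Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For losses that admit an implicit embedding, Ciliberto, Rosasco and Rudi bound the excess risk of structured prediction by $n^{-(r+1/2)/(2r+1+\gamma)}$, where $r$ and $\gamma$ are source and capacity exponents. We replace this rate with a modulus $\omega_n$ that needs no capacity condition. Up to a constant the modulus is never larger, and for heavy-tailed inputs it can be polynomially smaller. It is also the minimax excess risk, without logarithmic factors, for each bounded kernel, each input distribution and each such loss that admits a tie. The estimator attaining it does not know the input distribution and uses the loss only through its values. A new estimator is necessary, since optimally tuned spectral filters can be polynomially slower.

## 1 Introduction

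Many learning problems have outputs that cannot be added or averaged, such as rankings, graphs or points on a manifold. Ciliberto, Rosasco and Rudi [7, 8] treat these problems together by writing the loss as an inner product. They estimate a conditional mean in the resulting Hilbert space by least squares, and then decode it. Their main learning bound [8, Thm. 6] is the square root of the least-squares rate.

This analysis has since developed in two directions. The least-squares rate is now known to be optimal for infinite-dimensional outputs [13, 14]. Faster structured rates have been obtained for finite output spaces by adding a margin condition [5, 16]. Neither development determines how hard the structured problem is, for a given kernel and input distribution, under the source condition alone.

In this work we answer that question up to constants. Our contributions are the following.

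- **(a)** We construct an estimator whose excess risk is of order $\omega_n+\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$. This implies the rate of [8] for all $r\ge0$, without knowledge of $\gamma$ (Thm. 1, Cor. 2).
- **(b)** We prove a matching lower bound for every kernel and input distribution, and every loss with a tie (Thm. 3).
- **(c)** We give problems on which our estimator has excess risk $O(n^{-1/2})$, while the three estimators analyzed in [8] have excess risk $\Omega(n^{-3/8})$ (Thm. 4).
- **(d)** We compute $\omega_n$ in examples. For a Matérn kernel of Sobolev order $s$ and Cauchy inputs on $\mathbb R$, the optimal rate is $n^{-s/(2s+1)}$. The least-squares analysis gives at best $n^{-1/3}$, however large $s$ is (Prop. 6).

Sec. 2 recalls the setting and Sec. 3 defines the modulus and the estimator. Sec. 4 discusses earlier work. Sec. 5 states the main results, Sec. 6 gives explicit rates, and Sec. 7 concludes. Proofs are in the appendix.

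## 2 Problem Setting and Background

**Structured Prediction.** Let $\mathcal X,\mathcal Y$ be Polish spaces, $\mathcal Z$ a compact metric space and $\triangle:\mathcal Z\times\mathcal Y\to\mathbb R$ a continuous loss. We observe independent pairs $(x_i,y_i)_{i=1}^n$ from a distribution $\rho$ with input marginal $\rho_{\mathcal X}$. The risk of $f:\mathcal X\to\mathcal Z$ is $\mathcal E(f)=\int\triangle(f(x),y)\,d\rho$, and $f^*$ denotes a minimizer.

**Implicit Loss Embeddings.** Throughout, the loss admits an implicit loss embedding (ILE) in the sense of [8]. That is,
$$\triangle(z,y)=\langle\psi(z),\varphi(y)\rangle_{\mathcal H},\qquad \|\psi(z)\|\le \mathsf c_\triangle,\qquad\|\varphi(y)\|\le1,$$
for measurable maps $\psi,\varphi$ into a separable Hilbert space $\mathcal H$. Put $g^*(x)=\int\varphi(y)\,d\rho(y|x)$. Weights $\alpha_i(x)$ define an estimate $g_n(x)=\sum_i\alpha_i(x)\varphi(y_i)$ and a predictor
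$$f_n(x)\in\operatorname*{argmin}_{z\in\mathcal Z}\,\langle\psi(z),g_n(x)\rangle=\operatorname*{argmin}_{z\in\mathcal Z}\sum_{i=1}^n\alpha_i(x)\,\triangle(z,y_i).\tag{1}$$
Pointwise, $\langle\psi(f_n)-\psi(f^*),g^*\rangle\le\langle\psi(f_n)-\psi(f^*),g^*-g_n\rangle$. Hence, as noted in [5, 8],
$$\mathcal E(f_n)-\mathcal E(f^*)\le2\mathsf c_\triangle\int\|g_n(x)-g^*(x)\|\,d\rho_{\mathcal X}(x).\tag{2}$$

**Regularity Conditions.** Let $k$ be a continuous kernel on $\mathcal X$, scaled so that $k(x,x)\le1$. Let $\mathcal F$ be its reproducing kernel Hilbert space and $\phi$ its feature map. Put $C=\int\phi\otimes\phi\,d\rho_{\mathcal X}$ and $C^0=I$.

**Assumption 1 (Source condition).** For some $r\ge0$ and $R>0$ we have $g^*(x)=g_0+U^*C^r\phi(x)$ almost everywhere, where $g_0\in\mathcal H$ and $U:\mathcal H\to\mathcal F$ satisfies $\|U\|_{\rm HS}\le R$.

The source condition of [8] is the case $g_0=0$. That paper also uses the following condition, which we need only for comparison.

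**Assumption 2 (Capacity condition).** For some $\gamma\in[0,1]$ and $Q>0$, we have $d_{\rm eff}(\lambda):=\operatorname{Tr}\,C(C+\lambda)^{-1}\le Q\lambda^{-\gamma}$ for all $\lambda>0$.

Under these conditions, [8, Thm. 6] states that for large $n$, with probability $1-\delta$,
$$\mathcal E(f_n)-\mathcal E(f^*)\lesssim\log(4/\delta)\;n^{-\frac{r+1/2}{2r+1+\gamma}}.\tag{3}$$
The weights there come from ridge regression, $L^2$-boosting or principal component regression (PCR).

## 3 Structured Prediction with a Least Favorable Kernel

### 3.1 Motivating Analysis: Discrete Inputs

Suppose that the inputs $1,\dots,J$ have probabilities $p_j$ and orthogonal features. Input $j$ is seen about $np_j$ times, so $g^*(j)$ can be estimated to accuracy about $(np_j)^{-1/2}$. The $L^2$ error is then $\sqrt{J/n}$, whatever the probabilities are. The $L^1$ error in (2) is $\sum_j\sqrt{p_j/n}$, which is much smaller when most inputs are rare. Counting degrees of freedom, as $d_{\rm eff}$ does, misses this difference.

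### 3.2 General Inputs: The Modulus

**Definition 1.** A function $u(x)=U^*C^r\phi(x)$, with $U:\ell_2\to\mathcal F$, is *$n$-undetectable* if
$$\|U\|_{\rm HS}\le1\qquad\text{and}\qquad\int\langle v,u(x)\rangle^2\,d\rho_{\mathcal X}(x)\le\frac{\|v\|^2}{n}\quad\text{for all }v\in\ell_2.$$
The *modulus* of $(k,\rho_{\mathcal X},r)$ is
$$\omega_n=\sup\Big\{\int\|u(x)\|\,d\rho_{\mathcal X}(x)\ :\ u\text{ is }n\text{-undetectable}\Big\}.$$

The first constraint is the source condition with unit radius. The second says that each scalar projection of $u$ lies below the noise level of $n$ observations. The modulus does not depend on the loss.

### 3.3 The Estimator

To include an intercept, put $\bar{\mathcal F}=\mathbb R\oplus\mathcal F$ and $\bar\phi(x)=(1,\phi(x))/\sqrt2$. Let $\hat\rho$ be the empirical measure of the inputs, and set
$$\hat C=\int\phi\otimes\phi\,d\hat\rho,\qquad\hat T=\int\bar\phi\otimes\bar\phi\,d\hat\rho,\qquad\hat D=1\oplus\hat C^r.$$
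Here $\hat C^0$ means the projection onto the range of $\hat C$. For positive operators $M,\Sigma,P$ on $\bar{\mathcal F}$, with $\Sigma$ and $P$ of trace class, and a probability measure $\mu$ on $\mathcal X$, define
$$P_M(\Sigma)=(I+\Sigma M)^{-1}\Sigma,\qquad N_\mu(P)=\int\Big(\langle\bar\phi(x),P\bar\phi(x)\rangle+\frac{1+\operatorname{Tr}P}{n}\Big)^{1/2}d\mu(x).$$
In Gaussian regression with unit noise and prior covariance $\Sigma$, the operator $P_{n\hat T}(\Sigma)$ is the posterior covariance. The functional $N_\mu$ is then a regularized average of the posterior standard deviation. We choose the prior that maximizes it:
$$\hat\Sigma\in\operatorname*{argmax}_{\Sigma\in\hat{\mathcal S}}N_{\hat\rho}\big(P_{n\hat T}(\Sigma)\big),\qquad\hat{\mathcal S}=\{\hat D\Omega\hat D:\Omega\succeq0,\ \operatorname{Tr}\Omega\le1\}.\tag{4}$$
Our estimator is (1) with the weights
$$\alpha_i(x)=\langle\bar\phi(x),\hat P\bar\phi(x_i)\rangle,\qquad\hat P=P_{n\hat T}(\hat\Sigma).\tag{5}$$
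These are the ridge weights, with $\lambda=1/n$, for the learned kernel $\langle\bar\phi(x),\hat\Sigma\bar\phi(x')\rangle$.

**Remark 1 (Computation).** Problem (4) lives on $\mathbb R\oplus\operatorname{span}\{\phi(x_i)\}$. It is a concave maximization over a compact convex set of matrices of order at most $n+1$, determined by the Gram matrix. A measurable choice of maximizer exists by the measurable maximum theorem. The weights depend only on $k$, $r$ and the inputs, so the "loss trick" of [7] is preserved: $\mathcal H$, $\psi$ and $\varphi$ need not be known.

## 4 Connections with Previous Work

**Surrogate Least Squares.** The argument for (3) in [8] uses filters of qualification one and covers $r\le1/2$. Meunier et al. [14] treat larger $r$ with filters of higher qualification, and show that ridge regression saturates. Li et al. [13] prove optimality of the vector-valued least-squares rate, and Blanchard and Mücke [2] treat irregular spectra in the scalar case. These optimality results concern Hilbert norms and do not imply lower bounds for the structured risk.

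**Classification.** Yang [22] and Lai et al. [12] identify classes for which classification has the same rate as regression. Sec. 6 shows that this agreement depends on the input distribution. Input tails are known to affect classification rates, and to call for local tuning, in the nearest-neighbor literature [6, 10]. The fast structured rates of [5, 16] require finite $\mathcal Z$ and a margin condition. We assume neither.

**Minimax Linear Estimation.** Deriving a linear estimator from a least favorable Gaussian prior goes back to Pinsker [19]. Our $\omega_n$ is a vector-valued relative of the modulus of continuity in [9]. The closest results are those of Juditsky and Nemirovski [11] and of Pathak, Wainwright and Xiao [17]. The former prove that linear estimators are optimal up to logarithms for a family of norms that includes $\ell_1$, with fixed design and Gaussian noise. The latter obtain sharp rates over ellipsoids with random design, for squared Hilbert norms.

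Problem (4) takes its main idea from this line of work. The additional tasks here are to bound the excess risk of a decision from below, and to compare the empirical and population problems without a logarithmic loss when both $\rho_{\mathcal X}$ and the source ellipsoid are unknown.

## 5 Theoretical Analysis

### 5.1 Finite Sample Bounds

**Theorem 1 (Learning rates).** Let Assumption 1 hold, let $\delta\in(0,1]$ and let $n\ge\log^2(5/\delta)$. With probability at least $1-\delta$, the estimator (1) with weights (5) satisfies
$$\mathcal E(f_n)-\mathcal E(f^*)\le c_r\,\mathsf c_\triangle(1+R)\Big(\omega_n+\sqrt{\frac{\log(5/\delta)}n}\Big),$$
where $c_r$ depends only on $r$.

**Corollary 2.** For every $\lambda>0$ we have $\omega_n^2\le\lambda^{2r+1}+2d_{\rm eff}(\lambda)/n$. In particular, under Assumption 2,
$$\omega_n\le\sqrt{1+2Q}\;n^{-\frac{r+1/2}{2r+1+\gamma}}.$$

Theorem 1 therefore gives the rate (3) for all valid $\gamma$ at once. Moreover, the confidence level now enters through an additive term of parametric order.

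### 5.2 Lower Bounds

A lower bound needs some condition on the loss, since a constant loss has no excess risk and the square loss has faster rates.

**Definition 2.** The loss *has a tie* if there are a distribution $\nu$ on $\mathcal Y$ and two minimizers $z_1,z_2$ of $z\mapsto\int\triangle(z,y)\,d\nu(y)$ such that $w=\triangle(z_1,\cdot)-\triangle(z_2,\cdot)$ is not $\nu$-almost surely zero. We then put $\mathsf a_\triangle=\int w^2d\nu/\|w\|_\infty>0$.

**Example 1.** The following losses have ties.

- Any metric on a space $\mathcal Z=\mathcal Y$ with at least two points. Take $\nu$ uniform on two points and use the triangle inequality.
- The squared geodesic distance on the circle. Take $\nu$ uniform.
- Any loss with finite $\mathcal Z$ for which no output is optimal for all labels. Choose for each output a label at which it is not optimal. Without a tie, the optimal loss vector would be locally constant, hence constant, on the open simplex over these labels. One output would then be optimal at every vertex, a contradiction.

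**Theorem 3 (Minimax optimality).** Let the loss have a tie. Fix any $k$, $\rho_{\mathcal X}$, $r\ge0$ and $R>0$. Let $\delta\in(0,1/20]$ and $n\ge\log^2(5/\delta)$. For every estimator $\hat f$, which may depend on all of these, there is a distribution with marginal $\rho_{\mathcal X}$ satisfying Assumption 1 under which, with probability at least $\delta$,
$$\mathcal E(\hat f)-\mathcal E(f^*)\ge\frac{\mathsf a_\triangle}{2560}\Big(\min(R,1)\,\omega_n+\sqrt{\frac{\log(5/\delta)}n}\Big).$$

The ratio of the bounds in Thms. 1 and 3 is bounded by a constant that depends only on $r$, $R$ and the loss. Thus all ILE losses with a tie have the same minimax rate as binary classification, for each kernel and input distribution separately. For the binary loss $-zy$ with $\varphi(y)=y$, the distributions that give the term $\omega_n$ have $g_0=0$. They therefore satisfy the original source condition of [8].

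### 5.3 Spectral Filters Are Suboptimal

Let $K$ be the Gram matrix and $\mathsf v(x)=(k(x,x_i))_i$. A *monotone filter* uses the weights $\alpha(x)=\frac1n\eta(K/n)\mathsf v(x)$, where $\sigma\mapsto\sigma\eta(\sigma)$ is nonnegative and nondecreasing on $[0,1]$. Ridge regression, PCR and $L^2$-boosting (started at zero, with step at most one) are monotone filters for all values of their regularization parameters.

**Theorem 4.** Consider $\triangle(z,y)=-zy$ on $\{\pm1\}^2$, with ties in (1) resolved in favor of a fixed label. For every sufficiently large $n$ there are a kernel and a distribution, with $\|g^*\|_{\mathcal F}\le1$, such that:

- **(a)** every monotone filter has expected excess risk at least $c\,n^{-3/8}$, even if $\eta$ depends on $n$, on $\rho$ and on the training inputs;
- **(b)** the weights (5) with $r=0$ have expected excess risk at most $c'n^{-1/2}$.

Here $c,c'>0$ are numerical constants.

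## 6 Explicit Rates

In this section, implied constants may depend on everything except $n$.

**Proposition 5 (Power-law inputs).** Let $\mathcal X=\mathbb N$, $k(i,j)=\mathbf 1\{i=j\}$ and $\rho_{\mathcal X}(j)\asymp j^{-1/\gamma}$, with $\gamma\in(0,1)$. For every $r\ge0$,
$$\omega_n\asymp\begin{cases}n^{-1/2}&\gamma<1/2,\\ n^{-1/2}\log n&\gamma=1/2,\\ n^{-\frac{r+1-\gamma/2}{2r+1+\gamma}}&\gamma>1/2.\end{cases}$$

The eigenvalues of $C$ are the probabilities $\rho_{\mathcal X}(j)$, so $\gamma$ is the best capacity exponent. The improvement over (3) is therefore polynomial for every $r\ge0$ and every $\gamma\in(0,1)$.

**Proposition 6 (Matérn kernels and heavy tails).** Let $\mathcal F$ be the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm, where $s>d/2$ is an integer, and let $r=0$. Let $\rho_{\mathcal X}$ have density $\asymp(1+|x|)^{-bd}$, with $b>1$. If the two exponents below differ, then
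$$\omega_n\asymp n^{-\min\left\{\frac s{2s+d},\ \frac{2b-1}{2b+2}\right\}}.$$
In contrast, Assumption 2 forces $\gamma\ge1/b$. With binary labels, the minimax $L^2(\rho_{\mathcal X})$ error for $g^*$ over the unit ball of $\mathcal F$ is $\gtrsim n^{-b/(2b+2)}$.

Whenever $b<2s/d$, Theorem 1 thus improves polynomially on any bound obtained from the square root of the surrogate excess risk, for any surrogate estimator. The Cauchy example in the introduction is $d=1$, $b=2$.

## 7 Conclusions

Under a source condition, the modulus $\omega_n$ determines the minimax excess risk for all ILE losses with a tie. It is attained by ridge regression with a kernel learned from the inputs. The method needs the exponent $r$, and solving (4) costs more than a single ridge regression. Adaptation to $r$, cheaper approximations of (4), and the corresponding characterization for losses without ties are not addressed here.

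## References

1. R. Bhatia. *Matrix Analysis*. Springer, 1997.
2. G. Blanchard, N. Mücke. Kernel regression, minimax rates and effective dimensionality: beyond the regular case. arXiv:1611.03979.
3. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
5. V. Cabannes, F. Bach, A. Rudi. Fast rates for structured prediction. *COLT*, 2021.
6. T. Cannings, T. Berrett, R. Samworth. Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.*, 2020.
7. C. Ciliberto, L. Rosasco, A. Rudi. A consistent regularization approach for structured prediction. *NeurIPS*, 2016.
8. C. Ciliberto, L. Rosasco, A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. arXiv:2002.05424.
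9. D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
10. S. Gadat, T. Klein, C. Marteau. Classification in general finite dimensional spaces with the k-nearest neighbor rule. *Ann. Statist.*, 2016.
11. A. Juditsky, A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 2018.
12. J. Lai, Z. Li, D. Huang, Q. Lin. The optimality of kernel classifiers in Sobolev space. arXiv:2402.01148.
13. Z. Li, D. Meunier, M. Mollenhauer, A. Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. *JMLR*, 2024.
14. D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton, Z. Li. Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.
15. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
16. A. Nowak-Vila, F. Bach, A. Rudi. Sharp analysis of learning with discrete losses. arXiv:1810.06839.
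17. R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.
18. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
19. M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
20. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
21. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
22. Y. Yang. Minimax nonparametric classification, Part I: rates of convergence. *IEEE Trans. Inf. Theory*, 1999.

# Appendix

Appendix A proves Thm. 1 and Cor. 2. Appendix B proves Thms. 3 and 4. Appendix C proves the results of Sec. 6.

**Notation.** The letter $c$ denotes a positive constant that depends only on $r$ and may change between occurrences. We write $(a\otimes b)h=\langle b,h\rangle a$, $T=\int\bar\phi\otimes\bar\phi\,d\rho_{\mathcal X}$ and $D=1\oplus C^r$. The operators $T,\hat T,D,\hat D$ all have norm at most one.

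For a Hilbert–Schmidt operator $B$ from a separable Hilbert space into $\bar{\mathcal F}$, put $|B|_\mu=\int\|B^*\bar\phi(x)\|\,d\mu(x)$. The subscripts $\rho$ and $n$ stand for $\mu=\rho_{\mathcal X}$ and $\mu=\hat\rho$. We have $|B|_\rho\le\|T^{1/2}B\|_{\rm HS}$, $|B|_n\le\|\hat T^{1/2}B\|_{\rm HS}$ and
$$\max\big(|B|_\mu,\ n^{-1/2}\|B\|_{\rm HS}\big)\le N_\mu(BB^*)\le|B|_\mu+\sqrt{(1+\|B\|_{\rm HS}^2)/n}.\tag{6}$$

**Standard Tools.** We use the following results.

- **(T1)** [18] Let $\zeta_i$ be independent vectors in a separable Hilbert space, with $\|\zeta_i\|\le L$ and $\sum_i\mathbb E\|\zeta_i\|^2\le v$. Then $\|\sum_i(\zeta_i-\mathbb E\zeta_i)\|\le c(\sqrt{vu}+Lu)$ with probability at least $1-2e^{-u}$.
- **(T2)** [4] For a separable class of $[0,1]$-valued functions with variances at most $v$, let $Z=\sup_f|\int f\,d(\hat\rho-\rho_{\mathcal X})|$. Then $Z\le c(\mathbb EZ+\sqrt{vu/n}+u/n)$ with probability at least $1-e^{-u}$.
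- **(T3)** [3, Thm. 6.7] Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$-th variable. If $\sum_i(Z-Z_i)^2\le v$, then $Z\le\mathbb EZ+\sqrt{2vu}$ with probability at least $1-e^{-u}$.
- **(T4)** [20, Thm. 7.7.1; 15] Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. For $u\ge\|V\|^{1/2}+L/3$,
$$\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|>u\Big)\le8\,\dfrac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\dfrac{u^2/2}{\|V\|+Lu/3}\Big).$$
- **(T5)** Let $0\preceq A,B\preceq I$ be of trace class. For $0<r\le1$, $\|A^r-B^r\|\le\|A-B\|^r$ [1, Thm. X.1.1]. For $r\ge1$, $\|A^r-B^r\|_{\rm HS}\le r\|A-B\|_{\rm HS}$, as one sees by expanding in the two eigenbases.

## A Learning Bounds

### A.1 Least Favorable Covariances

If $\Sigma=AA^*$, then $P=P_M(\Sigma)$ satisfies
$$P=BB^*\ \text{ with }\ B=A(I+A^*MA)^{-1/2},\qquad B^*MB\preceq I,\qquad PMP\preceq P\preceq\Sigma.\tag{7}$$
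Also $(I+\Sigma M)^{-1}=I-PM$.

On positive operators, $N_\mu$ is nondecreasing and concave. It is $\sqrt n$-Lipschitz in trace norm, because the argument of the square root is at least $1/n$. For any bounded $W$,
$$(I-WM)\Sigma(I-WM)^*+WMW^*=P+(W-P)(M+M\Sigma M)(W-P)^*.$$
So $P_M(\Sigma)$ is a minimum of affine functions of $\Sigma$, which proves the concavity claimed in Remark 1.

**Lemma A.1.** Let $0\preceq M\preceq nI$, and let $\mathcal S$ be a convex set of positive operators of trace at most one. Put $N^*=\sup_{\Sigma\in\mathcal S}N_\mu(P_M(\Sigma))$. Suppose that $P_0=P_M(\Sigma_0)$, with $\Sigma_0\in\mathcal S$, satisfies $N_\mu(P_0)\ge N^*-\epsilon^2$ for some $\epsilon\in(0,1]$. Then for every $\Sigma\in\mathcal S$,
$$N_\mu\big((I-P_0M)\Sigma(I-MP_0)\big)\le N^*+\big(1+4\sqrt n(1+n)^4\big)\epsilon.$$

*Proof.* Let $P_\epsilon=P_M((1-\epsilon)\Sigma_0+\epsilon\Sigma)$. The resolvent identity gives
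$$P_\epsilon-P_0=\epsilon(I-P_\epsilon M)(\Sigma-\Sigma_0)(I-MP_0).$$
In particular $\|P_\epsilon-P_0\|\le2(1+n)^2\epsilon$. Replacing $P_\epsilon$ by $P_0$ on the right therefore changes that side by at most $4(1+n)^4\epsilon^2$ in trace norm.

Now $(I-P_0M)\Sigma_0(I-MP_0)=P_0-P_0MP_0$. So, up to this error, $P_\epsilon$ equals $(1-\epsilon)P_0+\epsilon W$, where
$$W=(I-P_0M)\Sigma(I-MP_0)+P_0MP_0.$$
By concavity and the Lipschitz property,
$$N^*\ge N_\mu(P_\epsilon)\ge(1-\epsilon)(N^*-\epsilon^2)+\epsilon N_\mu(W)-4\sqrt n(1+n)^4\epsilon^2.$$
Rearrange, divide by $\epsilon$, and drop $P_0MP_0$ by monotonicity. ∎

Write $\hat N=N_n(\hat P)$ for the optimal value of (4). Since $\hat\Sigma$ is an exact maximizer, we may let $\epsilon\to0$ and obtain
$$N_n\big((I-n\hat P\hat T)\Sigma(I-n\hat T\hat P)\big)\le\hat N\qquad\text{for all }\Sigma\in\hat{\mathcal S}.\tag{8}$$

### A.2 Comparing Empirical and Population Quantities

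Fix $t$ with $1\le t\le\sqrt n$.

**Lemma A.2.** With probability at least $1-e^{-t}$, every Hilbert–Schmidt $B$ satisfies
$$|B|_\rho\le2|B|_n+cn^{-1/2}\|B\|_{\rm HS},\qquad|B|_n\le2|B|_\rho+cn^{-1/2}\|B\|_{\rm HS}.$$

*Proof.* First consider vectors $\theta\in\bar{\mathcal F}$. Let $\epsilon=c_0/\sqrt n$, and let $Z$ be the supremum of $\big||\theta|_n-|\theta|_\rho\big|$ over the set $\{\|\theta\|\le1,\ |\theta|_\rho\le\epsilon\}$. The corresponding functions $|\langle\theta,\bar\phi\rangle|$ take values in $[0,1]$ and have variance at most $\epsilon$. Symmetrization and contraction give $\mathbb EZ\le4/\sqrt n$.

By (T2) with $u=\sqrt n\ge t$, we get $Z\le c(5+\sqrt{c_0})/\sqrt n$ with the stated probability. This is at most $\epsilon/2$ for a large numerical $c_0$. Dividing any $\theta\ne0$ by $\|\theta\|+|\theta|_\rho/\epsilon$ brings it into the set above, so
$$\big||\theta|_n-|\theta|_\rho\big|\le\tfrac12|\theta|_\rho+\tfrac\epsilon2\|\theta\|.$$
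Apply this to a centered Gaussian vector $\theta$ with covariance $BB^*$ and take expectations. The claim follows from $\mathbb E|\theta|_\mu=\sqrt{2/\pi}\,|B|_\mu$ and $\mathbb E\|\theta\|\le\|B\|_{\rm HS}$. ∎

**Lemma A.3.** There is a constant $c_1$, depending only on $r$, such that the following holds with probability at least $1-2e^{-t}$. Every operator $U$ into $\bar{\mathcal F}$ with $\|U\|_{\rm HS}\le1$ has a decomposition of each of the forms
$$\text{(a)}\quad DU=\hat DU_1+U_2,\qquad\qquad\text{(b)}\quad\hat DU=DU_1+U_2,$$
with $\|U_1\|_{\rm HS}\le c_1$, $\|U_2\|_{\rm HS}\le1$ and $\|\hat T^{1/2}U_2\|_{\rm HS}\le c_1\sqrt{t/n}$.

*Proof.* If $r=0$, take $(U_1,U_2)=(U,(I-\hat D)U)$ in (a) and $(\hat DU,0)$ in (b).

Let $r>0$ and $\tau=(t/n)^{1/(2r+1)}\le1$. We claim that, with the stated probability,
$$\|(\hat C+\tau)^{-r}C^r\|\le c,\qquad\|(C+\tau)^{-r}\hat C^r\|\le c,\qquad\hat C\preceq c(C+\tau).\tag{9}$$

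*Case $r\ge1/2$.* By (T1), $\|\hat C-C\|_{\rm HS}\le c\sqrt{t/n}=c\tau^{r+1/2}\le c\tau$. Then (T5) gives $\|\hat C^r-C^r\|\le c\tau^r$, and (9) follows.

*Case $r<1/2$.* Put $\lambda=18(t+\log16n)/n$, so that $\lambda\le c\tau$. Apply (T4) to
$$X_i=\tfrac1n(C+\lambda)^{-1/2}\big(\phi(x_i)\otimes\phi(x_i)-C\big)(C+\lambda)^{-1/2}.$$
Take $u=1/2$, $L=1/(n\lambda)$ and $V=L\,(C(C+\lambda)^{-1}+\Pi)$, where $\Pi$ is any rank-one projection. Then $L\le\|V\|\le2L$, and the failure probability is at most $8(1+1/\lambda)e^{-3n\lambda/52}\le e^{-t}$. Outside this event,
$$\tfrac12(C+\lambda)\preceq\hat C+\lambda\preceq\tfrac32(C+\lambda).$$
Now (9) follows from operator monotonicity of $\sigma\mapsto\sigma^{2r}$.

*The decompositions.* The $\mathbb R$-component of $U$ goes unchanged into $U_1$, so suppose that $U$ maps into $\mathcal F$. There the quadratic form of $\hat T$ is that of $\hat C/2$. For (a), take
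$$U_1=\hat C^{-r}\mathbf 1_{(\tau,\infty)}(\hat C)\,C^rU,\qquad U_2=\mathbf 1_{[0,\tau]}(\hat C)\,C^rU.$$
Clearly $\|U_2\|_{\rm HS}\le1$. The first bound in (9) gives $\|U_1\|_{\rm HS}\le c$ and $\|\hat C^{1/2}U_2\|_{\rm HS}\le c\tau^{r+1/2}=c\sqrt{t/n}$. For (b), exchange $C$ and $\hat C$ in these formulas. The other two bounds in (9) give $\|U_1\|_{\rm HS}\le c$ and $\|\hat C^{1/2}U_2\|_{\rm HS}\le c\|(C+\tau)^{1/2}U_2\|_{\rm HS}\le c\tau^{r+1/2}$. ∎

The next result is the main step. A direct comparison of $T$ and $\hat T$ at scale $1/n$ would cost a logarithm. We avoid it by testing the empirical solution against a fixed population solution.

**Proposition A.4.** On the events of Lemmas A.2 and A.3, and outside a further event of probability at most $e^{-t}$,
$$\hat N\le c\big(\omega_n+\sqrt{t/n}\big).$$

*Proof.* **Step 1: a population solution.** Let
$$\mathcal S_t=\{D\Omega D:\ 0\preceq\Omega\preceq I/t,\ \operatorname{Tr}\Omega\le1\}.$$
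For $\Sigma\in\mathcal S_t$, (7) gives $P_{nT}(\Sigma)=BB^*$ with $B=DU$, $\|U\|_{\rm HS}\le1$ and $\|T^{1/2}B\|\le n^{-1/2}$.

Let $\Pi_0$ project onto the span of $U^*(1,0)$. It has rank at most one, so $|B\Pi_0|_\rho\le n^{-1/2}$. The operator $U(I-\Pi_0)$ maps into $\mathcal F$, so $x\mapsto(I-\Pi_0)B^*\bar\phi(x)$ is $n$-undetectable. By (6),
$$N_\rho(P_{nT}(\Sigma))\le\omega_n+(1+\sqrt2)n^{-1/2}.$$
Put $\bar\omega=\omega_n+3n^{-1/2}$. Lemma A.1 with small $\epsilon$, together with (6) and (7), provides a *deterministic* positive operator $P$ such that
$$\|P\|\le\frac1t,\qquad nPTP\preceq P,\qquad N_\rho(P)\le\bar\omega,\qquad|(I-nPT)B'|_\rho\le\bar\omega\ \text{ whenever }B'B'^*\in\mathcal S_t.\tag{10}$$

**Step 2: its behavior on the sample.** Put $p(x,x')=\langle\bar\phi(x),P\bar\phi(x')\rangle$ and $\sigma(x)=p(x,x)^{1/2}$. By (10),
$$|p(x,x')|\le\frac{\sigma(x)}{\sqrt t},\qquad n\int p(x,x')^2\,d\rho_{\mathcal X}(x')\le\sigma(x)^2,\qquad\int\sigma\,d\rho_{\mathcal X}\le\bar\omega.$$
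Define
$$A(x)=\Big(\sum_{j=1}^np(x,x_j)^2\Big)^{1/2}+t^{-1/2}\big\|n(\hat T-T)P\bar\phi(x)\big\|.$$
For fixed $x$, apply (T1) to the scalars $p(x,x_j)^2$ and to the vectors $p(x,x_j)\bar\phi(x_j)$. This gives
$$\mathbb P\big(A(x)>c\,\sigma(x)(1+u/t)\big)\le4e^{-u}\qquad\text{for all }u>0.$$
Integrating the tail yields $(\mathbb EA(x)^t)^{1/t}\le c\,\sigma(x)$. By Minkowski's integral inequality, the $L^t$ norm of $\int A\,d\rho_{\mathcal X}$ is at most $c\bar\omega$. Markov's inequality then gives $\int A\,d\rho_{\mathcal X}\le c\bar\omega$ with probability at least $1-e^{-t}$. We work on this event.

Let $B'$ be any operator, possibly depending on the sample, such that
$$B'B'^*\in\mathcal S_t,\qquad\|\hat T^{1/2}B'\|\le n^{-1/2}.\tag{11}$$
Then $\|B'\|\le t^{-1/2}$. Write
$$B'^*\bar\phi(x)=B'^*(I-nTP)\bar\phi(x)+nB'^*\hat TP\bar\phi(x)-nB'^*(\hat T-T)P\bar\phi(x).$$
The norms of the last two terms sum to at most $A(x)$. By (10), $|B'|_\rho\le c\bar\omega$. By Lemma A.2, also $|B'|_n\le c\bar\omega$.

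**Step 3: reduction to (11).** By (7), $\hat P=BB^*$ with $B=\hat DU$, $\|U\|_{\rm HS}\le1$ and $\|\hat T^{1/2}B\|\le n^{-1/2}$. Write $B=DU_1+U_2$ as in Lemma A.3(b).

At most $t$ singular values of $U_1$ exceed $c_1/\sqrt t$. At most $t$ singular values of $\hat T^{1/2}U_2$ exceed $c_1/\sqrt n$. Let $\Pi$ project onto the span of the corresponding right singular vectors, so that its rank is at most $2t$. Then
$$B'=\frac{DU_1(I-\Pi)}{1+c_1}=\frac{(B-U_2)(I-\Pi)}{1+c_1}$$
satisfies (11). Therefore
$$|B|_n\le|B\Pi|_n+(1+c_1)|B'|_n+|U_2|_n\le\sqrt{2t/n}+c\bar\omega+c_1\sqrt{t/n}.$$
The claim follows from (6). ∎

### A.3 Learning Rates

*Proof of Theorem 1.* Put $t=\log(5/\delta)$. Condition on inputs for which the conclusions of Lemmas A.2 and A.3 and of Proposition A.4 hold. These have probability at least $1-4e^{-t}$. Define the norm
$$\|B\|_\star=|B|_n+n^{-1/2}\|B\|_{\rm HS}.$$
Then $|B|_\rho\le c\|B\|_\star$ by Lemma A.2, and $\|B\|_\star\le2N_n(BB^*)$ by (6).

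Let $\Phi:\bar{\mathcal F}\to\mathbb R^n$ be the sampling operator, so that $\Phi^*\Phi=n\hat T$. By (7), $\|\Phi\hat P\Phi^*\|\le1$ and $\|\hat P\Phi^*\|\le1$. Hence, for all $v_1,\dots,v_n\in\mathcal H$,
$$\Big\|\hat P\sum_i\bar\phi(x_i)\otimes v_i\Big\|_\star\le2\Big(\frac1n\sum_i\|v_i\|^2\Big)^{1/2}.\tag{12}$$

Since $\|g^*(x)\|\le1$, Assumption 1 gives $\|g_0\|\le1+R$. So $g^*=G^*\bar\phi$ with $G=DU$ and $\|U\|_{\rm HS}\le c(1+R)$. Put $\varepsilon_i=\varphi(y_i)-g^*(x_i)$. Then $g_n=G_n^*\bar\phi$, where almost surely
$$G_n-G=-(I-n\hat P\hat T)G+\Xi,\qquad\Xi=\hat P\sum_i\bar\phi(x_i)\otimes\varepsilon_i.$$

**Bias.** Write $G=\hat DU_1+U_2$ by Lemma A.3(a), with the bounds there multiplied by $c(1+R)$. By (8) and homogeneity of the norm,
$$\|(I-n\hat P\hat T)\hat DU_1\|_\star\le2\|U_1\|_{\rm HS}\,\hat N\le c(1+R)\hat N.$$
By (12) with $v_i=U_2^*\bar\phi(x_i)$,
$$\|(I-n\hat P\hat T)U_2\|_\star\le\|U_2\|_\star+2\|\hat T^{1/2}U_2\|_{\rm HS}\le c(1+R)\sqrt{t/n}.$$

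**Noise.** Given the inputs, $\hat P$ is fixed and the $\varepsilon_i$ are independent and centered, with $\mathbb E\|\varepsilon_i\|^2\le1$. Thus $\mathbb E\,\Xi\Xi^*\preceq n\hat P\hat T\hat P\preceq\hat P$. Jensen's inequality gives $\mathbb E\|\Xi\|_\star\le2\hat N$.

By (12), $Z=\|\Xi\|_\star$ is a convex, $2n^{-1/2}$-Lipschitz function of $(\varphi(y_i))_i$. Each argument lies in a set of diameter at most $2$. If $(\nabla_i)_i$ is a subgradient, then $Z-Z_i\le2\|\nabla_i\|$, and so $\sum_i(Z-Z_i)^2\le16/n$. By (T3), with probability at least $1-e^{-t}$,
$$\|\Xi\|_\star\le2\hat N+\sqrt{32t/n}.$$

Combining these bounds with Proposition A.4 gives $|G_n-G|_\rho\le c(1+R)(\omega_n+\sqrt{t/n})$, with probability at least $1-5e^{-t}=1-\delta$. Now apply (2). ∎

*Proof of Corollary 2.* Let $(\sigma_j,e_j)$ be the eigenpairs of $C$, and let $u=U^*C^r\phi$ be $n$-undetectable. Then
$$\Big(\int\|u\|\,d\rho_{\mathcal X}\Big)^2\le\int\|u\|^2d\rho_{\mathcal X}=\sum_j\sigma_j^{2r+1}\|U^*e_j\|^2.$$
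Each term is at most $\|C^{r+1/2}U\|^2\le1/n$. At most $2d_{\rm eff}(\lambda)$ indices have $\sigma_j\ge\lambda$, and the remaining terms sum to at most $\lambda^{2r+1}$. For the second claim, take $\lambda=n^{-1/(2r+1+\gamma)}$. ∎

## B Lower Bounds

### B.1 Proof of Theorem 3

**A one-parameter family.** Take $\nu,z_1,z_2,w$ from Definition 2, and write $\mathsf a=\mathsf a_\triangle$. Since $\int w\,d\nu=0$, the measure $\nu_q=(1+qw/\|w\|_\infty)\nu$ is a probability measure for $|q|\le1/2$. Put
$$\ell(z,q)=\int\triangle(z,y)\,d\nu_q(y),\qquad\operatorname{reg}(z,q)=\ell(z,q)-\min_{z'}\ell(z',q).$$
For $q\ge0$ and every $z$,
$$\operatorname{reg}(z,q)+\operatorname{reg}(z,-q)\ge2\ell(z,0)-\ell(z_2,q)-\ell(z_1,-q)\ge\mathsf aq.\tag{13}$$

For a function $q:\mathcal X\to[-\frac12,\frac12]$, let $\rho_q$ have marginal $\rho_{\mathcal X}$ and conditional laws $\nu_{q(x)}$. The excess risk of $f$ under $\rho_q$ is $\int\operatorname{reg}(f(x),q(x))\,d\rho_{\mathcal X}$. The conditional mean is $g_0+q(x)h$, where $g_0=\int\varphi\,d\nu$ and $h=\int\varphi w\,d\nu/\|w\|_\infty$, with $\|h\|\le1$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
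$$\operatorname{KL}(\rho_q^{\otimes n}\,\|\,\rho_{q'}^{\otimes n})\le2n\|q-q'\|^2_{L^2(\rho_{\mathcal X})}.\tag{14}$$

**The modulus term.** The argument is a Gaussian version of Assouad's method [21], with a reflection chosen separately for each test point. Assume $\omega_n>0$. By truncating coordinates, choose an $n$-undetectable $u=U^*C^r\phi$ with values in some $\mathbb R^m$ and $\int\|u\|\,d\rho_{\mathcal X}\ge\omega_n/2$.

Let $\beta=\min(R,1)/8$, $\xi\sim\mathcal N(0,I_m)$ and $q_\xi(x)=\beta\langle\xi,u(x)\rangle$. Call $\xi$ *admissible* if $\|U\xi\|\le4$. This fails with probability at most $1/16$. For admissible $\xi$ we have $|q_\xi|\le1/2$, and $\rho_{q_\xi}$ satisfies Assumption 1. Draw the sample from $\rho_{q_\xi}$ when $\xi$ is admissible, and from $\rho_0$ otherwise.

Fix $x$ with $u(x)\neq0$. Put $v=u(x)/\|u(x)\|$, $\zeta=\langle\xi,v\rangle$ and $\xi'=\xi-2\zeta v$. The reflection $\xi\mapsto\xi'$ preserves the Gaussian law, and $q_{\xi'}(x)=-q_\xi(x)$.

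Let $E_x$ be the event that $\xi$ and $\xi'$ are both admissible and $1/2\le|\zeta|\le2$. It is invariant under the reflection, and $\mathbb P(E_x)\ge0.57-1/8>2/5$. On $E_x$, undetectability gives
$$\|q_\xi-q_{\xi'}\|_{L^2}\le\frac{4\beta}{\sqrt n}\le\frac1{2\sqrt n}.$$
By (14) and Pinsker's inequality, the two sample laws are within total variation distance $1/2$.

Let $\chi(x)$ be the indicator that $\xi$ is admissible and
$$\operatorname{reg}(\hat f(x),q_\xi(x))\ge\mathsf a\beta\|u(x)\|/4.$$
By (13), on $E_x$ every output has at least this regret under one of $\xi,\xi'$. So the conditional means of $\chi(x)$ at the parameters $\xi$ and $\xi'$ sum to at least $1/2$. By symmetry, $\mathbb E\chi(x)\ge\frac14\mathbb P(E_x)\ge\frac1{10}$.

The variable $W=\int\chi\|u\|\,d\rho_{\mathcal X}\big/\int\|u\|\,d\rho_{\mathcal X}$ lies in $[0,1]$ and has mean at least $1/10$. Hence $\mathbb P(W\ge1/20)\ge1/20$. Since $W=0$ for inadmissible $\xi$, there is an admissible $\xi$ under which, with probability at least $1/20\ge\delta$, the excess risk is at least
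$$\frac{\mathsf a\beta}4\cdot\frac1{20}\cdot\frac{\omega_n}2=\frac{\mathsf a\min(R,1)\,\omega_n}{1280}.$$

**The confidence term.** Take the constant functions $\pm q_0$, where $q_0^2=\log(1/(4\delta))/(8n)\le1/4$. Both give distributions satisfying Assumption 1 with $U=0$. By (14) and the Bretagnolle–Huber inequality [21, Lemma 2.6], the two error probabilities of any test between them sum to at least $\frac12e^{-8nq_0^2}=2\delta$.

By (13), the two excess risks of any predictor sum to at least $\mathsf aq_0$. So under one of the two distributions the excess risk is at least $\mathsf aq_0/2$ with probability at least $\delta$. For $\delta\le1/20$ we have $\log(1/(4\delta))\ge\frac13\log(5/\delta)$, and hence $q_0/2\ge\frac1{10}\sqrt{\log(5/\delta)/n}$.

The larger of the two lower bounds is at least their average, which proves the theorem. ∎

### B.2 Proof of Theorem 4

The construction has two blocks. The first forces a filter to keep a small eigenvalue. The second penalizes it for keeping slightly larger ones.

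**Construction.** Let $p=n^{-3/4}$, $m=\lfloor\sqrt n\rfloor$ and $\mathcal X=\{x_+,x_-\}\cup\{1,\dots,m\}$. Give mass $p$ to each $j$ and mass $(1-mp)/2$ to each of $x_\pm$. Let $k=1$ on the diagonal, $k(x_+,x_-)=1-p/2$, $k(i,j)=1/2$ for $i\ne j$, and $k=0$ between the two blocks. With $\varphi(y)=y$, put
$$g^*(x_+)=3a,\qquad g^*(x_-)=-a,\qquad g^*(j)=v,\qquad a=\frac{\sqrt p}8,\qquad v=\frac{c_0}{\sqrt{np}},$$
where $c_0$ is a small numerical constant chosen below. Diagonalizing the two blocks gives
$$\|g^*\|_{\mathcal F}^2=\frac{2a^2}{2-p/2}+\frac{8a^2}{p/2}+\frac{2mv^2}{m+1}=\frac14+o(1).$$

**Part (b).** Let $u$ be $n$-undetectable. Since $\rho_{\mathcal X}(x)\|u(x)\|^2\le1/n$ at each point, $x_\pm$ together contribute at most $\sqrt{2/n}$ to $\int\|u\|\,d\rho_{\mathcal X}$.

The features of the second block can be represented as $(e_0+e_j)/\sqrt2$, with $e_0,\dots,e_m$ orthonormal. So $u(j)=h_0+h_j$ with $\sum_{j\ge1}\|h_j\|^2\le1$. The component along $h_0$ contributes at most $n^{-1/2}$. The orthogonal component contributes at most $p\sum_{j\ge1}\|h_j\|\le p\sqrt m\le n^{-1/2}$. Thus $\omega_n\le4n^{-1/2}$. The excess risk is at most $2$, so integrating the tail bound of Theorem 1 proves (b).

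**Part (a).** By Chernoff's bound, with probability tending to one all the counts satisfy $|n_x/(n\rho_{\mathcal X}(x))-1|\le n^{-1/16}$. Condition on such inputs. Put $F(\sigma)=\sigma\eta(\sigma)$. The vector of fitted values is $F(K/n)y$, and $K$ is block diagonal.

On the first block, the fitted values at $(x_+,x_-)$ are $F(L)\bar y$. Here $L$ is the $2\times2$ kernel matrix times $\operatorname{diag}(n_{x_+}/n,n_{x_-}/n)$, and $\bar y$ is the vector of label means. Since $a\gg n^{-1/2}$, we have $\bar y=a((3,-1)+o_{\mathbb P}(1))$.

The trace and determinant of $L$ show that its eigenvalues satisfy $\sigma_1\to1$ and $\sigma_2\sim p/4$. Since $L\to\frac12\mathbf 1\mathbf 1^\top$, its spectral projections converge to the orthogonal projections onto $(1,1)$ and $(1,-1)$. Hence
$$g_n(x_-)/a=F(\sigma_1)(1+o_{\mathbb P}(1))-F(\sigma_2)(2+o_{\mathbb P}(1)),$$
with error terms that do not depend on $F$. The $m$ nonzero eigenvalues of the second block lie between $\min_jn_j/(2n)\sim p/2$ and $\sum_jn_j/n=o(1)$. They therefore lie in $[\sigma_2,\sigma_1]$.

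If $F(\sigma_1)=0$, then $g_n\equiv0$ and the predictor errs at $x_+$ or $x_-$. Otherwise rescale so that $F(\sigma_1)=1$, which does not change the predictor. If $F(\sigma_2)\le1/4$, the predictor errs at $x_-$ with probability tending to one. In both cases the expected excess risk is at least $ca\asymp n^{-3/8}$.

It remains to treat $F(\sigma_2)>1/4$. Let $H$ be the second block of $F(K/n)$, and let $\Pi$ be the projection that averages over repeated inputs. Monotonicity gives $\Pi/16\preceq H^2\preceq\Pi$. For a sample index $i$ with $x_i=j$,
$$g_n(j)=v\,(H\mathbf 1)_i+S_j,\qquad S_j=\sum_lH_{il}(y_l-v).$$
Since $\|H\mathbf 1\|\le\|\mathbf 1\|$ and the counts are nearly equal, $|(H\mathbf 1)_i|\le2$ for at least $m/2$ values of $j$. Moreover, for large $n$,
$$\mathbb ES_j^2=(1-v^2)(H^2)_{ii}\ge\frac{1-v^2}{16n_j}\ge\frac1{20np},\qquad\mathbb ES_j^4\le c\,(\mathbb ES_j^2)^2.$$
By Hölder's inequality, the negative part of $S_j$ has mean $\frac12\mathbb E|S_j|\ge c(\mathbb ES_j^2)^{1/2}$. The Paley–Zygmund inequality then gives a numerical $c_2>0$ with $\mathbb P(S_j\le-c_2/\sqrt{np})\ge c_2$.

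Choose $c_0=c_2/3$. At each of these $m/2$ inputs, $g_n(j)<0$ with probability at least $c_2$. The expected excess risk is therefore at least $c\,mpv\asymp n^{-3/8}$. ∎

## C Explicit Rates

*Proof of Proposition 5.* Put $p_j=\rho_{\mathcal X}(j)$ and $J=\lceil n^{\gamma/(2r+1+\gamma)}\rceil$. An $n$-undetectable $u$ satisfies $p_j\|u(j)\|^2\le1/n$ and $\sum_jp_j^{-2r}\|u(j)\|^2\le1$. Hence
$$\omega_n\le\sum_{j\le J}\sqrt{p_j/n}+\Big(\sum_{j>J}p_j^{2+2r}\Big)^{1/2}\lesssim n^{-1/2}\sum_{j\le J}j^{-1/(2\gamma)},$$
because the tail term is of order $n^{-1/2}J^{1-1/(2\gamma)}$.

Conversely, take $u(j)=\epsilon(np_j)^{-1/2}e_j$ for $j\le J$, and $u(j)=0$ otherwise. Since $\sum_{j\le J}p_j^{-2r-1}\lesssim n$, this function is $n$-undetectable for a small constant $\epsilon$. It attains the same order. Evaluating the sum gives the three cases. ∎

*Proof of Proposition 6.* Put $\theta=2s/(2s+d)$, $\theta'=(2b-1)/(b+1)$ and $J=\lceil n^{1/(b+1)}\rceil$. List the unit lattice cubes $I_1,I_2,\dots$ by distance from the origin. The density on $I_j$ is of order $p_j=j^{-b}$.

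**Upper bound.** Let $u=(u_l)_l$ be $n$-undetectable and put $h_j^2=\sum_l\|u_l\|_{H^s(I_j)}^2$. Then $\sum_jh_j^2\lesssim1$.

For each integer $m\ge1$, piecewise polynomial approximation gives a subspace of $L^2(I_j)$, of dimension less than $m$, that approximates the unit ball of $H^s(I_j)$ to accuracy $O(m^{-s/d})$. The map $v\mapsto\langle v,u\rangle$ from $\ell_2$ to $L^2(I_j)$ has squared operator norm $O(1/(np_j))$. Projecting onto the subspace and its complement gives
$$\int_{I_j}\|u\|^2dx\lesssim\frac{m-1}{np_j}+m^{-2s/d}h_j^2.$$
For $h_j>0$, the choice $m=\lceil(np_jh_j^2)^{1-\theta}\rceil$ bounds this by $O(h_j^{2-2\theta}(np_j)^{-\theta})$. Use this bound for $j\le J$, and the trivial bound $h_j^2$ for $j>J$. By Hölder's inequality,
$$\int\|u\|\,d\rho_{\mathcal X}\lesssim n^{-\theta/2}\sum_{j\le J}p_j^{1-\theta/2}h_j^{1-\theta}+\sum_{j>J}p_jh_j\lesssim n^{-\theta/2}\Big(\sum_{j\le J}j^{-\frac{b(2-\theta)}{1+\theta}}\Big)^{\frac{1+\theta}2}+J^{1/2-b}.$$
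The last term is of order $n^{-\theta'/2}$. If $\theta<\theta'$, the sum in parentheses is bounded. If $\theta>\theta'$, the first term is of order $J^{1/2-b}$. This proves the upper bound.

**Lower bound.** Take as the coordinates of $u$ translates of a rescaled smooth bump, with disjoint supports. We use two families, with $\epsilon$ a small constant.

1. Place $m\asymp n^{d/(2s+d)}$ bumps of width $\asymp m^{-1/d}$ and height $\epsilon m^{-s/d}$ in $I_1$.
2. Place one bump of unit width and height $\epsilon J^{-1/2}$ in each $I_j$ with $J<j\le2J$.

In both families the squared Sobolev norms sum to $O(\epsilon^2)$, and each squared $L^2(\rho_{\mathcal X})$ norm is of order $\epsilon^2/n$. So $u$ is $n$-undetectable. The integral of $\|u\|$ is of order $n^{-\theta/2}$ for the first family and $n^{-\theta'/2}$ for the second.

**Comparison with least squares.** The second family spans a $J$-dimensional space on which $\|f\|^2_{L^2(\rho_{\mathcal X})}\gtrsim J^{-b}\|f\|_{\mathcal F}^2$. The $J$-th eigenvalue of $C$ is therefore $\gtrsim J^{-b}$, which forces $\gamma\ge1/b$.

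Finally, let $g^*$ range over the $2^J$ signed sums of these bumps, with binary labels. For small $\epsilon$ these sums lie in the ball of radius $1/2$ in $\mathcal F$, and changing one sign gives a divergence $O(\epsilon^2)$ between the sample laws. Assouad's lemma [21, Thm. 2.12] shows that any estimator gets a constant fraction of the signs wrong with constant probability, for some choice of signs. Its $L^2(\rho_{\mathcal X})$ error is then $\gtrsim\sqrt{J/n}\asymp n^{-b/(2b+2)}$. ∎
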